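# A short proof of the O(nm) time bound for the min length directed cycle problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin and Sedeño-Noda proved that a minimum length directed cycle can be found in $O(nm)$ time in a network with $n$ nodes, $m$ arcs, real arc lengths and no negative length directed cycle. We give a simpler proof of their theorem. After the standard reduction to nonnegative lengths, the algorithm carries out $n$ rounds. In each round, every node adds to a list the cheapest new source offered by the lists of its predecessors, and it never revises this choice. Correctness follows from one induction, which compares the sizes of two lists. The proof is self-contained. It uses no minimum mean cycle, no version of Dijkstra's algorithm, no buckets or heaps, and no rule for breaking ties.

## 1 Introduction.

The Minimum Length Directed Cycle (MLDC) problem asks for a directed cycle of least total length in a graph with $n$ nodes and $m$ arcs. Arc lengths are real and may be negative, but no directed cycle has negative length. The problem reduces to the all pairs shortest path problem. This reduction gives a running time of $O(nm+n^2\log n)$ with the heaps of Fredman and Tarjan [6], and $O(nm+n^2\log\log n)$ with the algorithm of Pettie [12]. We know of two routes to the bound $O(nm)$ for real lengths.

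The first is the original proof of Orlin and Sedeño-Noda [11, Theorem 3.2]. They compute the minimum cycle mean $\lambda^*$ by Karp's algorithm [8], and then find node potentials that make every reduced cost at least $\lambda^*$. From each node they run a truncated version of Dijkstra's algorithm, using Dial's buckets [5] with width $\lambda^*$. An argument of Denardo and Fox [4] shows that the nodes within a bucket may be scanned in any order.

The second route is the recent $O(n(n+m))$ time all pairs algorithm of Kawarabayashi, Kohara and Masuda [9]. It shares a framework with an earlier algorithm of Brodnik and Grgurovič [2]. Each node keeps a list of its nearest nodes, and extends the list once per round by reading the lists of its neighbors. The difficulty is that the entry a node needs may not yet be in its neighbor's list. In [2], this is resolved by solving a single-source shortest path problem in every round. In [9], candidates are kept in stacks and propagated until none improves. The time bound then requires canonical shortest paths, a pruning rule based on their first and last arcs, and an amortized analysis.

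We show that for the MLDC problem this difficulty can be ignored. Every node belongs to its own list. Suppose that $(i,j)$ is an arc, and that the list of $i$ is at least as long as the list of $j$ but contains nothing new for $j$. Then the two lists have the same members, and so $j$ is in the list of $i$. The arc $(i,j)$ therefore closes a cycle, and we will see that this cycle is no longer than the path for which $j$ was waiting. An algorithm that never waits may get some distances wrong, but only distances that it no longer needs.

The closest earlier work is [2]. Our lists, arc pointers and selection rule are the "reloading" step of that paper, and the comparison of list sizes appears in its Theorem 1 (arXiv version). Related comparisons are made in [9, Lemma 3] and [3, Lemmas 2.3 and 3.3]. Forwarding one near source per round is also familiar from distributed computing [10]. Our contribution is the observation that reloading alone solves the MLDC problem, together with its proof in Lemma 3.2. The time bound itself is that of [11].

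Section 2 gives the definitions and the reduction to nonnegative lengths. Section 3 contains the algorithm, its analysis and a small example. Section 4 concludes.

## 2 The MLDC problem: definitions and reduced costs.

Let $G=(V,A)$ be a directed network with $V=\{1,\dots,n\}$ and $m\ge 1$ arcs. Each arc $(i,j)$ has a length $c_{ij}\in\mathbb R$. Isolated nodes can be discarded in $O(n+m)$ time, so we assume that $n\le 2m$.

All walks, paths and cycles are directed. A *walk* may repeat nodes, and a *path* may not. Either may consist of a single node, in which case its length is 0. A *cycle* consists of a path from a node $s$ to a node $i$, followed by an arc $(i,s)$. We write $c(P)$ for the total length of the arcs of a walk, path or cycle $P$. An addition, subtraction or comparison of lengths takes $O(1)$ time, as does an array access.

The next lemma is Johnson's [7] use of the Bellman–Ford algorithm [1]. We include the proof so that nothing below depends on an outside result.

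**LEMMA 2.1.** *If $G$ has no negative length cycle, then in $O(nm)$ time one can replace the arc lengths by nonnegative ones without changing the length of any cycle.*

*Proof.* Start with $p(j)=0$ for every node $j$. Make $n-1$ passes through the arcs, setting $p(j)=\min\{p(j),\,p(i)+c_{ij}\}$ for each arc $(i,j)$. At all times, $p(j)$ is the length of some walk ending at $j$. By induction on $k$, after $k$ passes $p(j)$ is at most the length of every walk that ends at $j$ and has at most $k$ arcs.

Removing a cycle from a walk does not increase its length, and a path has at most $n-1$ arcs. Hence the final $p(j)$ is the minimum length of all walks ending at $j$. In particular, $p(j)\le p(i)+c_{ij}$ for each arc $(i,j)$. The reduced costs $c_{ij}+p(i)-p(j)$ are thus nonnegative, and the potentials cancel around any cycle. ∎

## 3 Determining the MLDC in n rounds.

From now on, $c$ denotes the nonnegative lengths given by Lemma 2.1.

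Each node $j$ keeps a list $L(j)$ of distinct nodes, and each $s\in L(j)$ has a label $d(s,j)$. Initially, $L(j)$ contains only $j$, and $d(j,j)=0$. New nodes are appended at the end of a list. No node is ever removed, and no label is ever changed.

An arc $(i,j)$ *offers* the first node $t$ of $L(i)$ that is not in $L(j)$, at the *price* $d(t,i)+c_{ij}$. If there is no such node, the arc makes no offer. In the procedure of Figure 1, node $j$ accepts a cheapest offer. Figure 2 gives the whole algorithm. All ties are broken arbitrarily.

```
Procedure Extend(j)

  if some arc entering j makes an offer then
      let (i,j) be such an arc of least price, and let t be the node it offers;
      append t to L(j);
      d(t,j) = d(t,i) + c_ij;   pred(t,j) = (i,j);
```
*Figure 1. The procedure for extending one list.*

```
Algorithm List-MLDC (Input: a graph G with no negative length cycle)

  make the arc lengths nonnegative, as in Lemma 2.1;
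  for j = 1 to n do  L(j) = (j);  d(j,j) = 0;
  for k = 1 to n do                                  {round k}
      for j = 1 to n do Extend(j);
  μ = min{ d(j,i) + c_ij : (i,j) ∈ A and j ∈ L(i) };     {min ∅ = ∞}
  if μ = ∞ then report that G has no cycle;
  else let (i,j) attain μ, and output the path from j to i
       given by pred(j,·), followed by the arc (i,j);
```
*Figure 2. The algorithm for the MLDC problem.*

We first check that the output is a cycle.

**LEMMA 3.1.** *If $s\in L(j)$, then tracing the arcs $\mathrm{pred}(s,\cdot)$ backward from $j$ gives a path from $s$ to $j$ of length $d(s,j)$.*

*Proof.* If $j\ne s$ and $\mathrm{pred}(s,j)=(i,j)$, then $s$ entered $L(i)$ before it entered $L(j)$, and $d(s,j)=d(s,i)+c_{ij}$. So the trace never repeats a node. It can stop only at $s$, where $d(s,s)=0$. ∎

Lists only grow and labels are fixed. The final value $\mu$ therefore satisfies

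$$\mu\le d(j,i)+c_{ij}\quad\text{if } (i,j)\in A \text{ and } j\in L(i) \text{ at any time.}\tag{1}$$

The next lemma is the main step. It shows that the algorithm misses no distance smaller than its own answer.

**LEMMA 3.2.** *Let $P$ be a path from $s$ to $j$ with $c(P)<\mu$. Then every call of Extend$(j)$ that begins with $s\notin L(j)$ appends a node with label at most $c(P)$. Consequently, at termination $s\in L(j)$ and $d(s,j)\le c(P)$.*

*Proof.* We prove the first assertion by induction on the number of arcs of $P$. If $P$ has no arcs, then $s=j$ is in $L(j)$ from the start, and there is no such call.

Otherwise, $P$ is a path $Q$ from $s$ to some node $i$, followed by an arc $(i,j)$. Since $c(Q)\le c(P)<\mu$, the inductive hypothesis applies to $Q$. Consider the start of the call of Extend$(j)$ in round $k$, and suppose that $s\notin L(j)$. Let $S$ be the initial segment of $L(i)$ ending with $s$, or all of $L(i)$ if $s\notin L(i)$. Then

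$$d(t,i)\le c(Q)\quad\text{for all } t\in S.\tag{2}$$

Indeed, $d(i,i)=0$, and every other node of $S$ was appended by a call of Extend$(i)$ that began with $s\notin L(i)$.

We claim that some node of $S$ is not in $L(j)$. If $s\in L(i)$, then $s$ is such a node. Suppose that $s\notin L(i)$. By the inductive hypothesis, $L(i)$ grew in each of the first $k-1$ rounds, so $|S|\ge k$. Also $j\notin S$, since otherwise (1) and (2) would give $\mu\le c(Q)+c_{ij}=c(P)$. Thus $S$ has at least $k$ nodes other than $j$, whereas $L(j)$ has at most $k-1$. This proves the claim.

Because $S$ is an initial segment of $L(i)$, the claim shows that the arc $(i,j)$ offers a node of $S$. By (2), its price is at most $c(Q)+c_{ij}=c(P)$. Node $j$ accepts a cheapest offer, which completes the induction.

Finally, $L(j)$ can grow at most $n-1$ times, so one of the $n$ calls of Extend$(j)$ appends nothing. By the first assertion, $s\in L(j)$ at that call. Either $s=j$ and $d(s,j)=0$, or the first assertion applies to the call that appended $s$. In both cases, $d(s,j)\le c(P)$. ∎

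**THEOREM 3.1** (Orlin and Sedeño-Noda [11]). *Let $G$ be a directed network with $n$ nodes, $m$ arcs, real arc lengths and no negative length cycle. In $O(nm)$ time, a deterministic algorithm can find a minimum length cycle of $G$ or determine that $G$ has no cycle.*

*Proof.* We use Algorithm List-MLDC. By Lemma 2.1, its first step preserves the length of every cycle. If $\mu<\infty$, then by Lemma 3.1 it outputs a cycle of length $\mu$.

Suppose that some cycle $W$ has $c(W)<\mu$. Write $W$ as a path $P$ from $s$ to $i$, followed by an arc $(i,s)$. Then $c(P)\le c(W)<\mu$. By Lemma 3.2, at termination $s\in L(i)$ and $d(s,i)\le c(P)$. Now (1) gives

$$\mu\le d(s,i)+c_{is}\le c(W),$$

a contradiction. Hence the output cycle has minimum length, and $\mu=\infty$ only if $G$ has no cycle.

It remains to bound the running time. Store each list in an array, and keep an $n\times n$ table that records whether $t\in L(j)$. Each arc $(i,j)$ keeps a pointer into $L(i)$, initially at the first position. To find the offer of the arc, advance the pointer until it reaches a node outside $L(j)$ or the first unfilled position. The nodes passed over remain in $L(j)$, so the pointer never has to move back. It advances at most $n$ times in all, for a total of $O(nm)$ over all arcs.

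Apart from these advances, each round takes $O(n+m)$ time, and so does computing $\mu$ and tracing the cycle. Lemma 2.1 takes $O(nm)$ time, and the initialization takes $O(n^2)$ time. Since $n\le 2m$, the total is $O(nm)$. ∎

**3.1 An example.** Consider the network on four nodes whose arcs have the lengths

$$c_{13}=2,\quad c_{32}=1,\quad c_{21}=1,\quad c_{12}=4,\quad c_{14}=1,\quad c_{43}=5,\quad c_{42}=9.$$

These are nonnegative, and the first step leaves them unchanged. Table 1 shows the node appended to each list in each round.

| | Start | Round 1 | Round 2 | Round 3 | Round 4 |
|---|---|---|---|---|---|
| $L(1)$ | 1 [0] | 2 [1] | 3 [2] | none | 4 [10] |
| $L(2)$ | 2 [0] | 3 [1] | 1 [3] | 4 [9] | none |
| $L(3)$ | 3 [0] | 1 [2] | 2 [3] | 4 [5] | none |
| $L(4)$ | 4 [0] | 1 [1] | 2 [2] | 3 [3] | none |

*Table 1. The growth of the lists, with labels in brackets.*

The algorithm obtains $\mu=d(1,2)+c_{21}=4$ and outputs the cycle $1\to3\to2\to1$. The label $d(4,2)=9$ is not a shortest path distance, because the path $4\to3\to2$ has length 6. When node 2 made its choice in round 3, node 4 had not yet entered $L(3)$. At that moment $L(2)$ and $L(3)$ had the same members, and the arc $(3,2)$ already closed a cycle of length 4.

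## 4 Conclusions.

For real arc lengths with no negative length cycle, the $O(nm)$ bound for the MLDC problem follows from one Bellman–Ford computation and $n$ greedy passes through the arcs. Ties, zero length cycles and graphs that are not strongly connected need no separate treatment. The algorithm uses $O(n^2+m)$ space. Like the algorithm of [9], it avoids the division and rounding by which [11] assigns nodes to buckets. Our aim has been a simple proof, and we have not compared the algorithm experimentally with the implementations in [11].

## References

[1] R. Bellman. On a routing problem. *Quarterly of Applied Mathematics* 16 (1958), 87–90.

[2] A. Brodnik and M. Grgurovič. Speeding up shortest path algorithms. arXiv:1212.6327. See also: Solving all-pairs shortest path by single-source computations: Theory and practice. *Discrete Applied Mathematics* 231 (2017), 119–130.

[3] D. Cantone and S. Savino. Essential-edge-sensitive algorithms for all-pairs shortest paths in the path-comparison model. arXiv:2612.38045, 2026.

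[4] E. V. Denardo and B. L. Fox. Shortest-route methods: 1. Reaching, pruning, and buckets. *Operations Research* 27 (1979), 161–186.

[5] R. B. Dial. Algorithm 360: Shortest-path forest with topological ordering. *Communications of the ACM* 12 (1969), 632–633.

[6] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* 34 (1987), 596–615.

[7] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *Journal of the ACM* 24 (1977), 1–13.

[8] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23 (1978), 309–311.

[9] K. Kawarabayashi, Y. Kohara and T. Masuda. Pruned Report-and-Run: An optimal APSP algorithm under the path-comparison model. arXiv:2612.10885, 2026.

[10] C. Lenzen and D. Peleg. Efficient distributed source detection with limited bandwidth. *Proceedings of PODC*, 2013.

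[11] J. B. Orlin and A. Sedeño-Noda. An O(nm) time algorithm for finding the min length directed cycle in a graph. *Proceedings of SODA*, 2017.

[12] S. Pettie. A new approach to all-pairs shortest paths on real-weighted graphs. *Theoretical Computer Science* 312 (2004), 47–74.
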